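# Estimation Error for the Intercept Case with Few Samples per Category

Claude

*Autonomous unpublished manuscript*

## 1 Hard Constraint

We start from the constrained likelihood problem

$$
\begin{aligned}
\min_{U,\Theta_r}\quad & \sum_{k=1}^K \{\langle S_k,\Omega_k\rangle-\log\det\Omega_k\}\\
\text{s.t.}\quad & \Omega_k=\Theta_0+\sum_{r=1}^R u_{kr}\Theta_r,\qquad \sum_{r=0}^R\|\Theta_r\|_0\le s,\\
& \|u_{k\cdot}\|_0\le1,\qquad \|u_{\cdot r}\|_2=1,\qquad \sum_{k=1}^K u_{kr}=0,\\
& \kappa^{-1}I\preceq\Omega_k\preceq\kappa I,\qquad |u_{kr}|\le\mu/\sqrt K .
\end{aligned}\tag{1}
$$

Here $S_k$ is the second-moment matrix of $n$ independent draws from $\mathcal N_p(0,\Sigma_k)$, the categories are independent, $p\ge3$, and the $\Theta_r$ are symmetric. This is the intercept model of Hu (2021), with one sparsity budget and with the bounds in the last line imposed as constraints. We use its global minimizer as a pilot, and then remove the bias caused by the unknown loadings $u_{kr}$.

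**Notations.**

1. The true parameter $(U^*,\Theta_r^*)$ is feasible for (1) and has precision matrices $\Sigma_k^{-1}$. Rows of $U^*$ may vanish, so intercept-only categories are allowed. Write $s_r=\|\Theta_r^*\|_0$.
2. Put $d(j)=j\log(ep^2/j)$ for $1\le j\le p^2$, with $d(0)=0$ and $d(j)=p^2$ for $j>p^2$. This function is nondecreasing and subadditive.
3. Fix $t\ge1$. Put $N=nK$, $D=d(s)+t$, $\gamma_r=\|\Theta_r^*\|_F/\sqrt K$ and $\gamma=\min\{1,\gamma_1,\dots,\gamma_R\}$.
4. Fix $\rho\in(0,1]$. The constants $c,C,C_0,C_1,\dots$, and those in $\lesssim$ and $\asymp$, depend only on $(R,\kappa,\mu,\rho)$. The constant $C_0$ is sufficiently large and is chosen last.
5. Condition **(C1)** is $N\ge C_0(K+D)$.
6. Condition **(C2)** is that $N\gamma^2\ge C_0(K+D)$, and that the Gram matrix of $\Theta_r^*/\|\Theta_r^*\|_F$, $r\in[R]$, has smallest eigenvalue at least $\rho^2$. It implies (C1).
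7. The second-order terms are $\beta=\beta_0=0$ if $n\ge C_0(p+\log K)$. Otherwise $\beta=D/(N\gamma)$ and $\beta_0=\sqrt{D(K+D)}/N$.

**Theorem 1.** *There is an estimator, using only the data and $(s,t,R,\kappa,\mu,\rho)$, with the following properties.*

*(i) Under (C1), with probability at least $1-Ce^{-t}$,*
$$\|\hat\Theta_0-\Theta_0^*\|_F\lesssim\sqrt{\frac{d(s_0)+t}{nK}}+\beta_0 .$$

*(ii) Under (C2), with probability at least $1-Ce^{-t}$, after a permutation of the groups and a choice of their signs, for all $r\in[R]$,*
$$\|\hat\Theta_0-\Theta_0^*\|_F\lesssim\sqrt{\frac{d(s_0)+t}{nK}}+\beta,\qquad 
\|\hat\Theta_r-\Theta_r^*\|_F\lesssim\sqrt{\frac{d(s_r)+t}{n}}+\sqrt K\beta,$$
$$\max_{k\in[K]}|\hat u_{kr}-u_{kr}^*|\lesssim\frac1{\|\Theta_r^*\|_F}\left(\sqrt{\frac{t+\log K}{n}}+\beta\right).$$
*For a single prescribed $k$, the term $\log K$ can be dropped. Each row of $\hat U$ has at most one nonzero entry, of magnitude at most $\mu/\sqrt K$.*

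**Remark 1.** When $\gamma\asymp1$, (C2) asks for a constant number of samples per category and for $nK\gtrsim D$ in total. Thus $n$ need not grow with $p$, $s$ or $K$. No lower bound on the nonzero loadings is assumed, so the memberships need not be recoverable. Every category whose loading exceeds the last bound is assigned correctly. Part (i) even allows zero or collinear slopes $\Theta_r^*$.

The terms in $\beta$ are absorbed by the leading terms in each of these situations:

- in all three bounds, if $N\gamma^2\ge D^2$ or $n\ge C_0(p+\log K)$;
- in the bound for $\Theta_r$, $0\le r\le R$, if $s_r\asymp s$;
- in the bound for the loadings, if $K\ge D$.

Since $D\ge s_0\ge p$, the first situation covers bounded $K$ once the constant in (C2) is enlarged. Likewise $\beta_0$ is absorbed if $s_0\asymp s$. Theorem 2 gives matching lower bounds for the leading terms.

**Remark 2.** Lemma 1 of Hu (2021) asserts that some local minimizer has errors $\sqrt{s_0\log p/(nK)}$, $\sqrt{(s_r+s_a)\log p/(n|I_{ar}|)}$ and $\sqrt{s_r\log p/n}$. Here $I_{ar}$ is the overlap of true group $a$ and fitted group $r$. That note suggests that the last rate can be sharpened.

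- *Loadings.* Our leading term contains neither $s_r$ nor $p$, and it gains the factor $1/\|\Theta_r^*\|_F=1/(\gamma_r\sqrt K)$.
- *Intercept.* We attain the asserted rate, with $\log(ep^2/s_0)$ in place of $\log p$, even for fixed $n$ and $K\to\infty$. Theorem 3 shows that every local minimizer can fail in this regime.
- *Slopes.* By Theorem 2, no estimator gains the factor $|I_{ar}|^{-1/2}$ as the groups grow, because $\|u_{\cdot r}\|_2=1$. That factor belongs to the slope divided by the square root of its group size.

Our result has limitations. The estimator is not claimed to run in polynomial time. The bound $\mu$ forces each group to have at least $K/\mu^2$ members. We do not know whether the second-order terms are necessary.

**Remark 3.** Lee and Liu (2015) and Bhowal et al. (2026) estimate common structure in precision matrices with the sample size of every category diverging. Price et al. (2020) cluster precision matrices, and Zhang and Li (2020) treat observed covariates in place of our unknown loadings. Sharp rates for a shared subspace are known for means and linear predictors (Duchi et al., 2022; Niu et al., 2024; Cai et al., 2026). Our obstacle is the incidental parameter bias of Neyman and Scott (1948). The general order-$q$ correction of Bonhomme et al. (2024) treats low-dimensional targets when $K=o(n^q)$. We know of no earlier bounds of the above type for this model with bounded $n$.

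The proof borrows several devices:

- the correction $2P-PSP$ (Janková and van de Geer, 2015);
- two independent pilots (Newey and Robins, 2018);
- products of independent replicates (Duchi et al., 2022; Niu et al., 2024);
- integration by parts to estimate a natural parameter (Hudson, 1978), in a divergence form close to Rugh (1997);
- selection from a net by local counting (Le Cam, 1973).

*Proof.* Write $\|\cdot\|$ for Euclidean and Frobenius norms, $\operatorname{av}f=K^{-1}\sum_kf_k$, and $[z]_\tau$ for $z$ clipped to $[-\tau,\tau]$. Test matrices $A$ are symmetric. Rescale by
$$B_0=\Theta_0^*,\qquad B_r=\Theta_r^*/\sqrt K,\qquad w_{k0}=1,\qquad w_{kr}=\sqrt K u_{kr}^*,$$
and from now on let $\Omega_k=\sum_{a=0}^Rw_{ka}B_a$ be the true precision matrix. At every feasible point the $w_a$ are bounded and orthonormal for $\operatorname{av}$. Hence, for any vectors $E_a$,
$$\operatorname{av}\Big\|\sum_aw_aE_a\Big\|^2=\sum_a\|E_a\|^2,\qquad \max_k\Big\|\sum_aw_{ka}E_a\Big\|^2\lesssim\sum_a\|E_a\|^2. \tag{2}$$

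Put $\delta=\sqrt{(K+D)/N}\ge n^{-1/2}$. Then $\delta\le C_0^{-1/2}$ under (C1), and $\delta/\gamma\le C_0^{-1/2}$ under (C2). We distinguish three cases:

- Case I: $n\ge C_0(p+\log K)$.
- Case II: Case I fails and $K\le D$.
- Case III: Case I fails and $K>D$.

Split each category into five folds of size of order $n$. When using a fold, we condition on the earlier folds and on their good events, and $S_k$ refers to the current fold. An object left undefined outside the good events is given an arbitrary value.

**Step 1: the pilot.** Let $P_k=\sum_a\tilde w_{ka}\tilde B_a$ be a global minimizer of (1) on fold 1, rescaled as above. Put $\Delta_k=\Omega_k-P_k$ and $h^2=\operatorname{av}\|\Delta\|^2$. Strong convexity of $-\log\det$ on $\{0\prec\Omega\preceq\kappa I\}$ gives
$$h^2\lesssim|\operatorname{av}\langle S-\Sigma,\Delta\rangle|.$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(B_0,\dots,B_R)$. Then $\Pi^\perp\Delta_k=-\sum_a\tilde w_{ka}\Pi^\perp\tilde B_a$. Each $\Pi^\perp\tilde B_a$ has at most $2s$ nonzero entries and, by (2), norm at most $h$.

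Apply Lemma 5(a) to the spaces $\{(v_kA)_k:\operatorname{supp}A\subseteq\mathcal T\}$, with a union bound over $v\in\{\pm1\}^K$ and $|\mathcal T|\le2s$. It gives $|\operatorname{av}(v\langle S-\Sigma,A\rangle)|\lesssim\delta\|A\|$. By convexity this extends to $\|v\|_\infty\le\mu$, so
$$|\operatorname{av}\langle S-\Sigma,\Pi^\perp\Delta\rangle|\lesssim\delta h.$$

The tuple $(\Pi\Delta_k)_k$ lies in a fixed space of dimension at most $(R+1)K$. Also $\|\Pi\Delta_k\|_{op}\le\|\Delta_k\|_{op}+\|\Pi^\perp\Delta_k\|\lesssim1+h$. By Lemma 5(a), its contribution is $\lesssim\delta h+\delta^2(1+h)$. Therefore, with probability at least $1-Ce^{-t}$,
$$\operatorname{av}\|\Delta\|^2\lesssim\delta^2,\qquad\|B_0-\tilde B_0\|=\|\operatorname{av}\Delta\|\lesssim\delta. \tag{3}$$

For the rest of this step assume (C2). Choose pilot labels $g_{kb}\in\{0,1\}$, $b\in[R]$, such that $\sum_bg_{kb}=1$ and $\tilde w_{kb}=0$ whenever $g_{kb}=0$. The centered error $\Delta_k^\circ=\sum_{a\ge1}(w_{ka}B_a-\tilde w_{ka}\tilde B_a)$ satisfies $\operatorname{av}\|\Delta^\circ\|^2\lesssim\delta^2$ and
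$$\|\Delta_k^\circ\|\ge g_{kb}|w_{kr}|\operatorname{dist}(B_r,\mathbb R\tilde B_b).$$
For each $r$, some $b$ has $\operatorname{av}(g_bw_r^2)\ge1/R$, and this $b$ has $\operatorname{dist}(B_r,\mathbb R\tilde B_b)\lesssim\delta$. By (C2), different $r$ give different $b$. Relabel the true groups and choose their signs so that $b=r$ and $\langle B_r,\tilde B_r\rangle>0$.

With $\tilde\gamma_r=\|\tilde B_r\|$, we get $\|B_r-\gamma_r\tilde B_r/\tilde\gamma_r\|\lesssim\delta$. The Gram matrix of the $\tilde B_r/\tilde\gamma_r$ is therefore at least $\rho^2I/4$. So the basis $L_1,\dots,L_R$ dual to $\tilde B_1,\dots,\tilde B_R$ in their span has $\|L_r\|\lesssim1/\tilde\gamma_r$.

Pairing $\Delta_k^\circ$ with $\tilde\gamma_rL_r$ gives $\operatorname{av}(\gamma_rw_r-\tilde\gamma_r\tilde w_r)^2\lesssim\delta^2$, and hence $|\gamma_r-\tilde\gamma_r|\lesssim\delta$. Thus
$$\|B_r-\tilde B_r\|\lesssim\delta,\qquad\|L_r\|\lesssim1/\gamma_r,\qquad\operatorname{av}\{(1-g_r)w_r^2\}\lesssim\delta^2/\gamma_r^2. \tag{4}$$

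Set $L_0=0$, $y_{k0}=1$, and $y_{kj}=\langle\Omega_k-\tilde B_0,L_j\rangle$ for $j\in[R]$. Then
$$y_{kj}=\tilde w_{kj}+\langle\Delta_k,L_j\rangle,\qquad y_k=Hw_k,\qquad|H_{ja}-I_{ja}|\lesssim\delta/\gamma_j\quad(j\ge1), \tag{5}$$
where $H$ is indexed by $0,\dots,R$ and its row $0$ is that of $I$. In particular $|\langle\Delta_k,L_j\rangle|\lesssim1$.

**Step 2: the shared subspace.** For a space $V$ of symmetric matrices, let $\epsilon(V)=\max_k\operatorname{dist}(\Omega_k,V)$. By (2), $\epsilon(V)^2\asymp\operatorname{av}\operatorname{dist}(\Omega,V)^2$. In Cases II and III we construct $\hat V$, of dimension at most $R+2$, such that $\epsilon=\epsilon(\hat V)$ satisfies
$$\epsilon\lesssim\delta\ \text{ and }\ \epsilon^2\lesssim\beta_0\quad\text{under (C1)},\qquad\epsilon^2\lesssim D/N\quad\text{under (C2)}. \tag{6}$$
In Case II we have $\delta^2\le2D/N$, so $\hat V=\operatorname{span}(\tilde B_0,\dots,\tilde B_R)$ works.

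In Case III we have $\delta^2\asymp1/n$. In the Euclidean space of pairs (scalar, symmetric matrix), put $\psi_k=(1,\Omega_k-\tilde B_0)$ and $\tilde\psi_k=(1,P_k-\tilde B_0)$. Define
$$M=\operatorname{av}(\psi\otimes\psi),\quad W=\operatorname{av}(\tilde\psi\otimes\tilde\psi)+\delta^2I,\quad z_k=W^{-1/2}\psi_k,\quad\Gamma^*=\operatorname{av}(z\otimes z).$$
By (3), $W\preceq2M+C\delta^2I$ and
$$\operatorname{av}\|z\|^2\le2(R+1)+2\delta^{-2}\operatorname{av}\|\Delta\|^2\le C_1.$$
By (2), $\max_k\|z_k\|\lesssim1$.

*Candidates.* Let $\mathcal G$ consist of the positive semidefinite operators of rank at most $R+1$ and operator norm at most $C_1$ whose range has matrix parts supported on a common set of at most $2s$ entries. It contains $\Gamma^*$, because $W^{-1/2}\psi_k-\delta^{-1}\psi_k$ lies in the span of the $\tilde\psi_l$.

For $\Gamma\in\mathcal G$, put $\eta=\eta(\Gamma)=\|\Gamma-\Gamma^*\|_{op}$. Let $V_\Gamma$ be spanned by $\tilde B_0$ and the matrix parts of $\operatorname{range}(W^{1/2}\Gamma)$.

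Suppose $\eta\le1/4$. Let $\xi$ be a unit vector orthogonal to this range, and put $\xi'=W^{1/2}\xi$. Then $\Gamma\xi'=0$, so
$$\langle\xi,M\xi\rangle=\langle\xi',\Gamma^*\xi'\rangle\le\eta\|\xi'\|^2\le\eta\{2\langle\xi,M\xi\rangle+C\delta^2\}.$$
Thus $\langle\xi,M\xi\rangle\lesssim\delta^2\eta$. Since $M$ has rank at most $R+1$, it follows that $\epsilon(V_\Gamma)^2\lesssim\delta^2\eta$.

Under (C2) this improves. The operator $M$ is the sum of the tensor squares of $(1,B_0-\tilde B_0)$ and $(0,B_r)$, $r\in[R]$. Its nonzero eigenvalues are therefore at least $(\rho\gamma-C\delta)^2$. The nonzero eigenvalues of $\Gamma^*$ are those of
$$M^{1/2}W^{-1}M^{1/2}\succeq M(2M+C\delta^2I)^{-1},$$
so they are at least $1/3$. Hence $\langle\xi',\Gamma^*\xi'\rangle\le3\|\Gamma^*\xi'\|^2\le3\eta^2\|\xi'\|^2$, which gives $\epsilon(V_\Gamma)^2\lesssim\delta^2\eta^2$.

Call $\Gamma$ admissible if $\operatorname{av}\operatorname{dist}(P,V_\Gamma)^2\le C_2\delta^2$. Choose $C_2$ so that every $\Gamma$ with $\eta\le1/4$ is admissible. Using (3) when $\eta>1/4$, every admissible $\Gamma$ satisfies
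$$\epsilon(V_\Gamma)^2\lesssim\delta^2\min\{1,\eta\},\qquad\text{and under (C2)}\quad\epsilon(V_\Gamma)^2\lesssim\delta^2\eta^2. \tag{7}$$

*Selection.* Let $\eta_0=\frac14\sqrt{D/K}$, and let $\mathcal G_0$ be a maximal $\eta_0$-separated subset of $\mathcal G$ in operator norm.

For $j\ge1$, at most $e^{CDj}$ points of $\mathcal G_0$ have $\eta\le2^j\eta_0$. Indeed, such a difference $\Gamma-\Gamma^*$ is a signed sum of $2R+2$ tensor squares of $4s$-sparse vectors of norm at most $(2^j\eta_0)^{1/2}$. Rounding these vectors to precision $c2^{-j}(2^j\eta_0)^{1/2}$ moves the sum by less than $\eta_0/2$. There are at most $e^{CDj}$ roundings.

For each admissible $\Gamma\in\mathcal G_0$, apply Lemma 6 with $V_\Gamma$ to the two halves of fold 2. This gives independent $Y_k,Y_k'$. For a unit vector $\xi$, let
$$Z_k=\langle\xi,W^{-1/2}(1,Y_k-\tilde B_0)\rangle\,\langle\xi,W^{-1/2}(1,Y_k'-\tilde B_0)\rangle.$$
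Since $\|W^{-1/2}\|_{op}\le1/\delta$, each factor has variance $\lesssim1$. By (7), its mean is within $C\delta\min\{1,\eta\}$ of $\langle\xi,z_k\rangle$. Therefore
$$\mathbb EZ_k^2\lesssim1,\qquad|\operatorname{av}\mathbb EZ-\langle\xi,\Gamma^*\xi\rangle|\lesssim\delta\eta.$$

Let $\mathcal N$ be a union of $1/4$-nets of the unit spheres of the spaces supported on at most $4s$ matrix entries, with $\log|\mathcal N|\lesssim D$. Then $\max_{\xi\in\mathcal N}|\langle\xi,(\Gamma-\Gamma^*)\xi\rangle|\ge\eta/2$. Define
$$\Psi(\Gamma)=\max_{\xi\in\mathcal N}\big|\operatorname{av}[Z]_{1/\eta_0}-\langle\xi,\Gamma\xi\rangle\big|.$$

Let $j\ge1$ be minimal with $\eta\le2^j\eta_0$, and apply Lemma 5(b) with $x=CDj$. By a union bound, with probability at least $1-Ce^{-t}$, all admissible $\Gamma\in\mathcal G_0$ and all $\xi\in\mathcal N$ satisfy
$$\big|\operatorname{av}[Z]_{1/\eta_0}-\langle\xi,\Gamma^*\xi\rangle\big|\le Cj\eta_0+C\delta\eta\le C'\eta_0+\eta/4.$$
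Consequently $\eta/4-C\eta_0\le\Psi(\Gamma)\le2\eta+C\eta_0$. Some admissible point of $\mathcal G_0$ has $\eta\le\eta_0$. So the minimizer $\hat\Gamma$ of $\Psi$ over the admissible points has $\eta(\hat\Gamma)\lesssim\eta_0$. By (7), $\hat V=V_{\hat\Gamma}$ satisfies (6).

**Step 3: moments of the pilot error.** Let $\|A\|\le1$, let $|\alpha_k|,|\alpha_k'|\lesssim1$, and let $L\in\{L_0,\dots,L_R\}$, all fixed given the first two folds. Put
$$F=\operatorname{av}\big\{\langle\Delta,A\rangle(\alpha+\alpha'\langle\Delta,L\rangle)\big\}.$$
For $1\le x\lesssim D$, we construct from fold 3 an estimate such that, under (C2),
$$|\hat F-F|\lesssim\sqrt{x/N}+\beta\quad\text{with probability at least }1-Ce^{-x}. \tag{8}$$
If $L=0$, the same estimate satisfies (8) under (C1), with $\beta_0$ in place of $\beta$. Throughout we use $\delta\|L\|\lesssim1$ and $|\langle\Delta_k,L\rangle|\lesssim1$.

*Case I.* Estimate $\langle\Omega_k,A\rangle$ and $\langle\Omega_k,L\rangle$ by Lemma 7 on separate halves of the fold, and substitute the estimates in $F$. If $e_k,e_k'$ are their errors, then
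$$\hat F-F=\operatorname{av}\{e(\alpha+\alpha'\langle\Delta,L\rangle+\alpha'e')\}+\operatorname{av}\{\alpha'\langle\Delta,A\rangle e'\}.$$
For fixed weights $v_k$, Lemma 7 and sub-Gaussian concentration give $|\operatorname{av}(ve)|\lesssim(\operatorname{av}v^2)^{1/2}\sqrt{x/N}$. The same holds for $e'$ with a factor $\|L\|$, and $\operatorname{av}e'^2\lesssim\|L\|^2(K+x)/N\lesssim1$. Conditioning on $e'$ in the first term proves (8).

*Case II.* Take $\hat F=\operatorname{av}\{\alpha\langle P-PSP,A\rangle\}$. We have
$$P-PSP=\Delta-\Delta\Sigma\Delta-P(S-\Sigma)P. \tag{9}$$
By Lemma 5(a) and (3), the error is $\lesssim\sqrt{x/N}+\delta^2(1+\|L\|)$. This suffices because $\delta^2\le2D/N$.

*Case III.* Take independent $Y_k,Y_k'$ from Lemma 6 with $V=\hat V$, and put
$$Z_k=\langle Y_k-P_k,A\rangle(\alpha_k+\alpha_k'\langle Y_k'-P_k,L\rangle).$$
The first factor has second moment $\lesssim\|\Delta_k\|^2+1/n+\epsilon^4$, and the second has second moment $\lesssim1$. Hence
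$$\operatorname{av}\mathbb EZ^2\lesssim1/n,\qquad|\operatorname{av}\mathbb EZ-F|\lesssim\epsilon^2(1+\delta\|L\|)\lesssim\epsilon^2.$$
Take $\hat F=\operatorname{av}[Z]_\tau$ with $\tau=\sqrt{K/(nx)}$. Lemma 5(b) and (6) give (8).

**Step 4: separating the groups.** Assume (C2), and put $\zeta=\sqrt{t/N}+\beta\lesssim\delta$. We estimate $H^{-1}$ using the matrices $T_b=\operatorname{av}(g_byy^\top)$, $b\in[R]$. By (5),
$$g_by_iy_j=g_b\tilde w_i\tilde w_j+g_b\tilde w_j\langle\Delta,L_i\rangle+g_b\langle\Delta,L_j\rangle(\tilde w_i+\langle\Delta,L_i\rangle).$$
The first term is known, and the second vanishes if $j\notin\{0,b\}$. Step 3 with $x=t$ gives estimates $\hat T_b$ whose entries all have error $\lesssim\zeta/\gamma$, with
$$|(\hat T_b-T_b)_{ij}|\lesssim\zeta/\gamma_j\quad\text{if }j\ge1\text{ and either }b\ne j\text{ or }i\in\{0,j\}. \tag{10}$$

Let $\mathcal J$ be the set of matrices whose row $0$ is that of $I$ and which satisfy $|J_{ja}-I_{ja}|\le C_3\delta/\tilde\gamma_j$ for $j\ge1$. Since $H^{-1}-I=(I-H)H^{-1}$, we can choose $C_3$ so that $H^{-1}\in\mathcal J$.

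Bound (10) also holds for $J(\hat T_b-T_b)J^\top$, uniformly over $\mathcal J$. Each summand in the relevant entry is either covered by (10) or contains an off-diagonal entry of row $j$ of $J$. In the latter case it is $\lesssim(\delta/\gamma_j)(\zeta/\gamma)\lesssim\zeta/\gamma_j$.

Let $\hat J$ minimize over $\mathcal J$ the quantity
$$\max_{j\in[R]}\tilde\gamma_j\Big\{\Big|\sum_b(J\hat T_bJ^\top)_{0j}\Big|+\Big|\sum_b(J\hat T_bJ^\top)_{jj}-1\Big|+\sum_{b\ne j}|(J\hat T_bJ^\top)_{bj}|\Big\}.$$
This is $\lesssim\zeta$ at $J=H^{-1}$, because $\operatorname{av}w_j=0$, $\operatorname{av}w_j^2=1$ and $w_bw_j=0$ for $b\neq j$. Put $G=\hat JH$ and $v_k=\hat Jy_k=Gw_k$. Then $|G_{ja}-I_{ja}|\lesssim\delta/\gamma_j$, and
$$|G_{j0}|+\Big|\sum_aG_{ja}^2-1\Big|+\sum_{b\ne j}|\operatorname{av}(g_bv_bv_j)|\lesssim\zeta/\gamma_j. \tag{11}$$

Let $h$ now be the largest value of $\gamma_j|G_{ja}|$ over $j\ge1$ and $a\ne j$. For $b\ne j$, expand
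$$\operatorname{av}(g_bv_bv_j)=\sum_{a=0}^RG_{ja}\operatorname{av}(g_bv_bw_a).$$
The term $a=0$ is $\lesssim\zeta/\gamma_j$. For $a=b$, (4) gives $\operatorname{av}(g_bv_bw_b)\ge1/2$. For any other $a$, we have $|v_b|=|G_{b0}+G_{ba}w_a|\lesssim h/\gamma_b$ wherever $w_a\ne0$. So (4) gives
$$|\operatorname{av}(g_bv_bw_a)|\lesssim\frac{h\delta}{\gamma_a\gamma_b}.$$
Also $|G_{ja}|/\gamma_a\lesssim1/\gamma_j$. It follows that $h\lesssim\zeta+h\delta/\gamma$, and hence $h\lesssim\zeta$. Since $G_{jj}>0$, (11) now gives $|G_{jj}-1|\lesssim\zeta/\gamma_j$. Thus
$$\max_k|v_{kj}-w_{kj}|\lesssim\zeta/\gamma_j. \tag{12}$$

**Step 5: intercept and slopes.** Fix $A$ with $\|A\|\le1$, and $t\le x\lesssim D$. We construct estimates with
$$|\hat b_r(A)-\langle B_r,A\rangle|\lesssim\sqrt{x/N}+\beta,\qquad0\le r\le R, \tag{13}$$
on the preceding good events, outside a further event of probability $Ce^{-x}$.

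For $r=0$, apply Step 3 to $\langle B_0-\tilde B_0,A\rangle=\operatorname{av}\langle\Delta,A\rangle$. This does not use Step 4, and under (C1) it gives (13) with $\beta_0$.

For $r\ge1$, put $\phi_k=\langle\Omega_k-\tilde B_0,A\rangle$. Then
$$\operatorname{av}(g_rw_r\phi)=\operatorname{av}(g_rw_r)\langle B_0-\tilde B_0,A\rangle+\operatorname{av}(g_rw_r^2)\langle B_r,A\rangle. \tag{14}$$
Where $g_r=1$, we have $\phi=\langle\Delta,A\rangle+\tilde w_r\langle\tilde B_r,A\rangle$, so $\operatorname{av}(g_r|\phi|)\lesssim\gamma_r$. By (12), the left side of (14) is within $C\zeta$ of
$$\operatorname{av}(g_rv_r\phi)=\sum_i\hat J_{ri}\big\{\operatorname{av}(g_ry_i\langle\Delta,A\rangle)+\langle\tilde B_r,A\rangle\operatorname{av}(\tilde w_ry_i)\big\}.$$
By (5), Step 3 applies to both averages in braces. Since $\gamma_r|\hat J_{ri}|\|L_i\|\lesssim1$, the sum is estimated with error $\lesssim\sqrt{x/N}+\beta$.

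By (10) and (12), entries $(0,r)$ and $(r,r)$ of $\hat J\hat T_r\hat J^\top$ estimate the two coefficients on the right of (14) within $C\zeta/\gamma_r$. The second coefficient is at least $1/2$, and both inner products are $\lesssim\gamma_r$ in absolute value. Solving the estimated version of (14) proves (13).

For $1\le j\le\min\{2s,p^2\}$, let $\mathcal N_j$ be a union of $1/2$-nets of the unit spheres of symmetric matrices on supports of size at most $j$, with $|\mathcal N_j|\le e^{Cd(j)}$. On $\mathcal N_j$, use (13) with $x=C(d(j)+t)$. With probability at least $1-Ce^{-t}$, all these errors are at most $\sigma_j+C\beta$, where $\sigma_j=C_4\sqrt{(d(j)+t)/N}$. Define
$$\Xi_r(B)=\max_j\max_{A\in\mathcal N_j}\big(|\hat b_r(A)-\langle B,A\rangle|-\sigma_j\big)_+ .$$
Let $\hat B_r$ minimize $\Xi_r(B)+2\sigma_{\|B\|_0}$ over symmetric $B$ with $\|B\|_0\le s$. Subadditivity of $\sigma_j$ gives
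$$\tfrac12\|\hat B_r-B_r\|\le\Xi_r(\hat B_r)+\Xi_r(B_r)+2\sigma_{\|\hat B_r\|_0}+2\sigma_{s_r}\le2\Xi_r(B_r)+4\sigma_{s_r}.$$
Here $\Xi_r(B_r)\lesssim\beta$ under (C2), and $\Xi_0(B_0)\lesssim\beta_0$ under (C1). Setting $\hat\Theta_0=\hat B_0$ and $\hat\Theta_r=\sqrt K\hat B_r$ proves (i) and the matrix bounds in (ii).

**Step 6: loadings.** Assume (C2). For a fixed unit $A$, we first estimate $\langle\Omega_k,A\rangle$ with error $\lesssim\sqrt{x/n}+\beta$ and failure probability $Ce^{-x}$, for every $x\ge1$. In Case I this is Lemma 7.

In the other cases, let $Q_k$ minimize the negative log-likelihood of category $k$ on fold 4 over
$$\{Q\in\hat V:(2\kappa)^{-1}I\preceq Q\preceq2\kappa I\}.$$
This set contains the projection $\Omega_k'$ of $\Omega_k$ onto $\hat V$, and the population excess loss on it is $\asymp\|Q-\Omega_k\|^2$. Lemma 5(a) for one category gives
$$\|Q_k-\Omega_k\|^2\lesssim\epsilon^2+\sqrt{x/n}\,\|Q_k-\Omega_k'\|+x/n.$$
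Hence $\|Q_k-\Omega_k\|\lesssim\sqrt{x/n}+\epsilon$. With $S_k$ from fold 5, use the estimate
$$\langle Q_k,A\rangle+[\langle Q_k-Q_kS_kQ_k,A\rangle]_1 .$$
If $x\le cn$, then $\|Q_k-\Omega_k\|\le1$, so clipping cannot increase the error. Identity (9) with $Q_k$ in place of $P$, Lemma 5(a) and (6) bound the error by $C(\sqrt{x/n}+\beta)$. If $x>cn$, the error is at most $1+\|Q_k-\Omega_k\|\lesssim\sqrt{x/n}$.

Taking $A=L_j/\|L_j\|$ gives $\hat y_k$ with $\hat y_{k0}=1$ and $|\hat y_{kj}-y_{kj}|\lesssim(\sqrt{x/n}+\beta)/\gamma_j$. For $x\ge t$, (12) and $\hat J\in\mathcal J$ give the same bound for $|(\hat J\hat y_k)_j-w_{kj}|$.

Among the vectors in $[-\mu,\mu]^R$ with at most one nonzero entry, let $\hat w_k$ minimize $\max_j\tilde\gamma_j|\hat w_{kj}-(\hat J\hat y_k)_j|$. This at most doubles the error in that weighted norm. Put $\hat u_{kj}=\hat w_{kj}/\sqrt K$. Take $x=t$ for one category, or $x=t+\log K$ for all categories. □

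**Theorem 2.** *Fix a feasible point $(U^*,\Theta_r^*)$ satisfying (C2). Let $\mathcal P$ consist of the points that are feasible for (1) with $(3s,2\kappa,2\mu)$ in place of $(s,\kappa,\mu)$ and satisfy*
$$\|\Theta_r\|_0\le3s_r\quad(0\le r\le R),\qquad\|\Theta_r-\Theta_r^*\|_F\le\frac{\rho}{8R}\|\Theta_r^*\|_F\quad(r\in[R]).$$
*For every estimator and every $r\in[R]$, each of the following events has probability at least $1/8$ at some point of $\mathcal P$:*
$$\|\hat\Theta_0-\Theta_0\|_F\ge c\sqrt{\frac{d(s_0)}{nK}},\qquad\|\hat\Theta_r-\Theta_r\|_F\ge c\sqrt{\frac{d(s_r)}n}.$$
*If $K\ge C$ and $u_{kr}^*\ne0$, the same holds for each of*
$$|\hat u_{kr}-u_{kr}|\ge\frac c{\sqrt n\,\|\Theta_r^*\|_F},\qquad\max_l|\hat u_{lr}-u_{lr}|\ge c\min\left\{\frac{\sqrt{\log K/n}}{\|\Theta_r^*\|_F},\frac1{\sqrt K}\right\}.$$

**Remark 4.** Proximity to $\Theta_r^*$ fixes the labels and signs on $\mathcal P$, and (C2) holds throughout $\mathcal P$ with its constants changed by absolute factors. Our estimator also has loading error at most $2\mu/\sqrt K$. Hence, for constant $t$ (and $K\ge C$ for the loadings), each rate in Theorem 1(ii) is minimax optimal whenever its second-order term is absorbed.

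*Proof.* Two points of $\mathcal P$ have Kullback–Leibler divergence $\lesssim N\operatorname{av}\|\Omega-\Omega'\|^2$. If $m\ge2$ laws have pairwise divergences at most $\frac12\log m$, every test errs with probability at least $1/8$ under one of them. This follows from Pinsker's inequality for $m\le6$ and from Fano's inequality for $m\ge7$.

For the matrices, fix $0\le r\le R$, and let $q=p(p+1)/2$ and $j=\min\{s_r,\lfloor q/4\rfloor\}$. By Lemma 4.10 of Massart (2007), there are $m$ binary vectors of length $q$ and weight $j$ with pairwise Hamming distances above $j/2$ and
$$\log m\ge cj\log(q/j)\gtrsim d(s_r).$$
Regard them as symmetric matrices $Z$, and replace $B_r$ by $B_r+hZ$ with $h^2j=c\,d(s_r)/N$. For small $c$ these points lie in $\mathcal P$ and meet the divergence bound. Their pairwise distances are $\asymp\sqrt{d(s_r)/N}$. Rescaling gives the first two claims.

For the loadings, take distinct members $k,l$ of group $r$, and $0<h\le c$. Put $w'=w_{\cdot r}+h(e_k-e_l)$ and $\nu^2=\operatorname{av}w'^2$, so that $|\nu-1|\lesssim h/K$. Replace $(w_{\cdot r},B_r)$ by $(w'/\nu,\nu B_r)$.

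Only $\Omega_k$ and $\Omega_l$ change, by $\pm hB_r$. Since $\|B_r\|_{op}=\|\operatorname{av}(w_r\Omega)\|_{op}\le\kappa$, the new point lies in $\mathcal P$. Coordinates $k,l$ of $w_{\cdot r}$ move by $\pm h+O(h/K)$, and the others move by $O(h/K)$. All divergences are $\lesssim nh^2\gamma_r^2$.

Comparing one such point with the original, for $h=c/(\sqrt n\gamma_r)$, gives the third claim. The group has at least $K/\mu^2$ members, so it contains at least $\sqrt K$ disjoint pairs. Using all these pairs with $h=c\min\{1,\sqrt{\log K/n}/\gamma_r\}$ gives the fourth. □

**Theorem 3.** *Let $R=1$, $n\ge8$ and $K$ be even, and take*
$$u_{k1}^*=(-1)^k/\sqrt K,\qquad\Theta_0^*=I,\qquad\Theta_1^*=\tfrac12\sqrt K\,e_1e_1^\top.$$
*Take the hard-constrained problem of Hu (2021), that is, (1) without its last line and with sparsity constraints $\|\Theta_0\|_0\le p$ and $\|\Theta_1\|_0\le1$. With probability at least $1-Cn/K$, every local minimizer satisfies $\|\Theta_0-\Theta_0^*\|_F\ge1/n$.*

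**Remark 5.** Here $\kappa=2$, $\mu=\rho=1$ and $\gamma=1/2$. For fixed $p$, a sufficiently large fixed $n$, and $K\to\infty$, Theorem 1 gives an intercept error of order $K^{-1/2}$, while every local minimizer is inconsistent. So the first inequality in Lemma 1 of Hu (2021) cannot hold with a constant independent of $K$.

*Proof.* A feasible $\Theta_0$ is an average of positive definite matrices and has at most $p$ nonzero entries, so it is diagonal. A feasible $\Theta_1$ is diagonal by symmetry.

Suppose a local minimizer has $\Theta_{1,11}\ne0$. The fitted vector $(\Omega_{k,11})_k$ is then nonconstant. Every nearby vector comes from a nearby feasible point, obtained by centering and normalizing. Hence $\Omega_{k,11}=1/S_{k,11}$ and $\Theta_{0,11}=\operatorname{av}(1/S_{11})$. This average has mean $n/(n-2)\ge1+2/n$ and variance $\lesssim1/N$. By Chebyshev's inequality, it is at least $1+1/n$ with probability at least $1-Cn/K$.

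Suppose instead that $\Theta_{1,11}=0$. Then $\Theta_{0,11}=1/\operatorname{av}S_{11}$. The denominator has mean $4/3$ and variance $\lesssim1/N$. So $\Theta_{0,11}\le7/8\le1-1/n$ with probability at least $1-C/N$. □

## 2 Soft Constraint

We now replace the sparse fit of Step 5 by the penalized problems

$$\min_{B}\quad\tfrac12\|B-\check B_r\|_F^2+\lambda\|B\|_1,\qquad r=0,\dots,R. \tag{15}$$

**Notations.**

1. The model, conditions, rescaling and $\hat U$ are those of Section 1.
2. Entry $(i,j)$ of $\check B_r$ is the estimate (13) for $A=(e_ie_j^\top+e_je_i^\top)/2$ and $x=t+2\log p$.
3. Write $\hat B_r^\lambda$ for the solution of (15). Put $\hat\Theta_r^\lambda=a_r\hat B_r^\lambda$, where $a_0=1$ and $a_r=\sqrt K$ for $r\ge1$.

**Theorem 4.** *Assume (C2), and that either $n\ge C_0(p+\log K)$ or $N\gamma^2(t+\log p)\ge D^2$. Let $\lambda=\Lambda\sqrt{(t+\log p)/(nK)}$ with $\Lambda\ge C$. With probability at least $1-Ce^{-t}$, and with the labels and signs of Theorem 1, for all $0\le r\le R$,*
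$$\operatorname{supp}\hat\Theta_r^\lambda\subseteq\operatorname{supp}\Theta_r^*,\qquad\|\hat\Theta_r^\lambda-\Theta_r^*\|_{\max}\le2a_r\lambda,\qquad\|\hat\Theta_r^\lambda-\Theta_r^*\|_F\le2a_r\lambda\sqrt{s_r}.$$
*Every entry of $\Theta_r^*$ of magnitude above $2a_r\lambda$ is selected with the correct sign, and $\hat U$ obeys the bound of Theorem 1(ii).*

**Remark 6.** Lemma 2 of Hu (2021) concerns a local minimizer of the penalized likelihood and states the loading error $\sqrt{p^2\log p/n}$. Here the penalty acts after the bias correction, which still uses the budget $s$. The leading loading error is free of $p$, and the matrix bounds also hold entrywise.

*Proof.* The assumptions give $\beta\le\sqrt{(t+\log p)/N}$. By (13) and a union bound, $\|\check B_r-B_r\|_{\max}\le\lambda$ for all $r$. The solution of (15) is entrywise soft thresholding at $\lambda$. It vanishes off the support of $B_r$ and is within $2\lambda$ of $B_r$ on that support. The matrix claims follow, and $\hat U$ is unchanged. □

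It remains to prove the three lemmas used above. For Bernstein's inequality, covering numbers and Gaussian concentration, see Vershynin (2018).

**Lemma 5.** *Let $x\ge1$. Each of the following holds with probability at least $1-2e^{-x}$.*

*(a) For all $(A_k)_k$ in a fixed $q$-dimensional space of $K$-tuples of symmetric matrices,*
$$|\operatorname{av}\langle S-\Sigma,A\rangle|\lesssim\sqrt{\frac{q+x}N}\,(\operatorname{av}\|A\|^2)^{1/2}+\frac{q+x}N\max_k\|A_k\|_{op}.$$

*(b) For independent $Z_k$ with $\operatorname{av}\mathbb EZ^2\le v$, and fixed $\tau>0$,*
$$|\operatorname{av}[Z]_\tau-\operatorname{av}\mathbb EZ|\lesssim v/\tau+\tau x/K.$$

*Proof.* (a) For a fixed tuple, the average is a weighted sum of independent centered $\chi_1^2$ variables. Bernstein's inequality gives the bound with failure probability $2e^{-x-2q}$. The right side is a norm, whose unit sphere has a $1/2$-net of size at most $5^q$. A union bound and linearity finish the proof.

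(b) Clipping changes the mean by at most $v/\tau$. Bernstein's inequality bounds the deviation by $C(\sqrt{vx/K}+\tau x/K)$, and $2\sqrt{vx/K}\le v/\tau+\tau x/K$. □

**Lemma 6.** *Let $V$ be a given space of symmetric matrices of dimension $1\le q\le R+2$. From $\nu\ge2R+69$ independent $\mathcal N_p(0,\Omega^{-1})$ observations one can form a symmetric matrix $Y$ with the following property. If $\kappa^{-1}I\preceq\Omega\preceq\kappa I$ and $\epsilon=\operatorname{dist}(\Omega,V)\le1$, then*
$$\|\mathbb EY-\Omega\|\lesssim\epsilon^2,\qquad\operatorname{Var}\langle Y,A\rangle\lesssim\|A\|^2/\nu\quad\text{for all symmetric }A.$$

*Proof.* Write $\Sigma=\Omega^{-1}$, and let $A_1,\dots,A_q$ be an orthonormal basis of $V$. Let $X\in\mathbb R^{p\times m}$ hold $m=q+32$ observations, and put $G_{ab}=\langle A_aX,A_bX\rangle$.

*Moments of $G$.* For a unit vector $v$, the variable $v^\top Gv$ is a nonnegative combination of $\chi_m^2$ variables with total weight in $[\kappa^{-1},\kappa]$. By Jensen's inequality, every fixed positive moment of $\operatorname{tr}G$ is $\lesssim1$, and
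$$\mathbb E(v^\top Gv)^{-(q+31)/2}\lesssim1.$$

Let $\sigma^2$ and $\ell^2$ be the smallest and largest eigenvalues of $G_\theta=G+\theta I$, where $0<\theta\le1$. Unit vectors within $\sigma/\ell$ of a bottom eigenvector satisfy $v^\top G_\theta v\le4\sigma^2$, and they have spherical measure $\gtrsim(\sigma/\ell)^{q-1}$. Integrating over $v$ gives $\mathbb E(\sigma^{-32}\ell^{1-q})\lesssim1$. By Cauchy–Schwarz, $\mathbb E\sigma^{-16}\lesssim1$. Letting $\theta\downarrow0$, we obtain
$$\mathbb E\|G^{-1}\|_{op}^8\lesssim1. \tag{16}$$

*A statistic with first-order bias.* Define vector fields on $\mathbb R^{p\times m}$, and a matrix, by
$$F_a(X)=\sum_b(G^{-1})_{ab}A_bX,\qquad Q=\sum_a(\operatorname{div}F_a)A_a.$$
Then $\langle F_a,A_bX\rangle=I_{ab}$ and $\|F_a\|^2=(G^{-1})_{aa}$. Let $\dot G_b$ be the derivative of $G$ in the direction $A_bX$. Its entries are at most $2\operatorname{tr}G$ in absolute value, since $\|A_a\|_{op}\le1$. Direct differentiation gives
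$$\operatorname{div}F_a-\langle F_a,\Omega X\rangle=\sum_b(G^{-1})_{ab}\{m\operatorname{tr}A_b-\langle A_bX,\Omega X\rangle\}-\sum_b(G^{-1}\dot G_bG^{-1})_{ab}. \tag{17}$$

The term in braces is a centered Gaussian quadratic form. Its fourth moment is $\lesssim1$, because $\|\Sigma^{1/2}A_b\Omega^{1/2}\|\le\kappa$. By (16), the variable (17) has second moment $\lesssim1$.

It also has mean zero. With $G_\theta$ in place of $G$, the field is smooth with polynomial growth, and this is Gaussian integration by parts. Since $\|G_\theta^{-1}\|_{op}\le\|G^{-1}\|_{op}$, dominated convergence applies as $\theta\downarrow0$.

Write $\Omega=\Omega'+E$ with $\Omega'\in V$ and $\|E\|=\epsilon$. Then
$$\sum_a\langle F_a,\Omega X\rangle A_a=\Omega'+\sum_a\langle F_a,EX\rangle A_a,\qquad\mathbb E\langle F_a,EX\rangle^2\le\mathbb E(\|G^{-1}\|_{op}\|EX\|^2)\lesssim\epsilon^2.$$
Consequently $\|\mathbb EQ-\Omega\|\lesssim\epsilon$, $\mathbb E\|Q-\Omega\|^2\lesssim1$ and $\mathbb E\|Q\|_{op}^2\lesssim1$.

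*Squaring the bias.* Take an independent copy $Q'$ of $Q$ and one further observation $z$. Let $Y_1$ be the symmetric part of
$$Q+Q'-Qzz^\top Q'=\Omega-(Q-\Omega)\Sigma(Q'-\Omega)-Q(zz^\top-\Sigma)Q'.$$
By independence, $\mathbb EY_1-\Omega=-(\mathbb EQ-\Omega)\Sigma(\mathbb EQ-\Omega)$, which has norm $\lesssim\epsilon^2$.

The middle term on the right has expected squared norm $\lesssim1$. Given $Q$ and $Q'$, the inner product of the last term with $A$ is centered and has variance at most $2\kappa^2\|Q\|_{op}^2\|Q'\|_{op}^2\|A\|^2$. Hence $\operatorname{Var}\langle Y_1,A\rangle\lesssim\|A\|^2$. Let $Y$ be the average of $\lfloor\nu/(2m+1)\rfloor$ independent copies of $Y_1$. □

**Lemma 7.** *Let $A$ be symmetric, $\kappa^{-1}I\preceq\Omega\preceq\kappa I$ and $\nu\ge C(p+\log K)$. There is a statistic $f$ of $\nu$ independent $\mathcal N_p(0,\Omega^{-1})$ observations, not depending on $\Omega$, such that*
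$$|\mathbb Ef-\langle\Omega,A\rangle|\lesssim\|A\|/\sqrt{\nu K},$$
*and $f-\mathbb Ef$ is sub-Gaussian with variance proxy $C\|A\|^2/\nu$.*

*Proof.* Assume $\|A\|=1$, and let $f_0(X)=(\nu-p-1)\langle(XX^\top)^{-1},A\rangle$. The first two inverse Wishart moments (von Rosen, 1988) give $\mathbb Ef_0=\langle\Omega,A\rangle$ and
$$\operatorname{Var}f_0=\frac{2\langle\Omega,A\rangle^2+2(\nu-p-1)\operatorname{tr}(A\Omega A\Omega)}{(\nu-p)(\nu-p-3)}\lesssim\frac1\nu.$$

Let $\mathcal X=\{X:(4\kappa)^{-1}I\preceq XX^\top/\nu\preceq4\kappa I\}$. The singular values of a standard Gaussian $p\times\nu$ matrix lie within $\sqrt p+h$ of $\sqrt\nu$ with probability at least $1-2e^{-h^2/2}$. So $\mathbb P(\mathcal X^c)\le2e^{-c\nu}\le1/(2K)$.

On $\mathcal X$, the identity $M^{-1}-M'^{-1}=M^{-1}(M'-M)M'^{-1}$ shows that $f_0$ is $C/\sqrt\nu$-Lipschitz. Let $f$ be an extension of $f_0|_{\mathcal X}$ to all matrices with the same Lipschitz constant. Gaussian concentration gives the sub-Gaussian claim.

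Finally, $e=f-f_0$ vanishes on $\mathcal X$. Hence $(\mathbb Ee)^2\le\mathbb P(\mathcal X^c)\{\operatorname{Var}e+(\mathbb Ee)^2\}$, which yields $(\mathbb Ee)^2\lesssim1/(\nu K)$. □
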